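# Tight Bounds on Stored Points for the Metric Diameter in Sliding Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many input points an algorithm must store to approximate the diameter of the last $N$ points of a stream. We work in the distance oracle model, where only stored points can be compared and all other memory is free. Cohen-Addad, Schwiegelshohn and Sohler gave a $(3+\varepsilon)$-approximation that stores $O(\varepsilon^{-1}\log\alpha)$ points, where $\alpha$ is the aspect ratio. We prove that for $\alpha\ge8$ this is optimal whenever $\varepsilon^{-1}\log\alpha\le\sqrt N$, even for randomized algorithms. If only the value of the diameter is required, rather than a pair of points, the tight bound is $\Theta(\min\{\varepsilon^{-1}\log\alpha,N^{1/3}\})$.

A larger approximation ratio does not remove the dependence on $\alpha$. If the aspect ratio is unbounded, estimating the diameter within a constant factor $c\ge1$ takes $\Theta(N^{1/\lfloor c\rfloor})$ points. More generally, for $\alpha\ge2\lfloor c\rfloor+2$ we determine the joint dependence on $N$ and $\alpha$ up to constant factors. We do so for every fixed $c$ when a pair must be reported, and for every fixed $c$ other than the integers $c\ge4$ when a value suffices.

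**Keywords and phrases** Sliding Windows, Diameter, Distance Oracle, Lower Bounds, Aspect Ratio

## 1 Introduction

A sliding window algorithm summarizes the $N$ most recent elements of a stream. When the elements are large objects that can only be compared through a distance function, the natural cost of a summary is the number of objects it contains.

In this setting, Cohen-Addad, Schwiegelshohn and Sohler [3] showed that the factor 3 is a threshold for the diameter. Ratio $3+\varepsilon$ can be achieved with $O(\varepsilon^{-1}\log\alpha)$ points. Reporting a pair with ratio below 3 takes $\Omega(\sqrt N)$ points deterministically and $\Omega(N^{1/3})$ points with randomization.

These results leave open whether the algorithm uses its space well. Is the factor $1/\varepsilon$ needed? What does ratio exactly 3 cost? And does an algorithm that only outputs a number need points from many distance scales, or could a few points and a list of past distances suffice? We answer these questions.

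### Our Contribution

In the *reporting* problem, the output is a pair of stored points of the window whose distance is within a factor $c$ of the diameter. In the *estimation* problem, the output is just a number. For an integer $m\ge3$ define
$$\Phi_m(N,L)=\max\{\,hw \;:\; h,w\in[1,\infty),\ \ hw^{m-2}\le L,\ \ 2^hw^m\le N\,\}.$$
The table gives the number of stored points that is necessary and sufficient in the distance oracle model. It assumes $\alpha\ge2\lfloor c\rfloor+2$ and $0\le\varepsilon<1$, with $1/0=\infty$.

| Ratio $c$ | Estimation | Reporting |
|---|---|---|
| $1\le c<2$ (see also [7]) | $\Theta(N)$ | $\Theta(N)$ |
| $2+\varepsilon$ | $\Theta(\sqrt N)$ | $\Theta(\min\{N,\ \sqrt N+\varepsilon^{-1}\log\alpha\})$ |
| $3+\varepsilon$ | $\Theta(\min\{N^{1/3},\ \varepsilon^{-1}\log\alpha\})$ | $\Theta(\min\{N,\ \sqrt N+\log\alpha,\ \varepsilon^{-1}\log\alpha\})$ |
| fixed non-integer $c>4$ | $\Theta(\Phi_{\lfloor c\rfloor}(N,\log\alpha))$ | $\Theta(\min\{N,\ \log\alpha\})$ |

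The constants are absolute in the first three rows and depend on $c$ in the last. The lower bounds hold for randomized algorithms, and the matching algorithms are deterministic. We point out three consequences.

- The algorithm of [3] is optimal in $\varepsilon$ and $\alpha$ simultaneously as long as $\varepsilon^{-1}\log\alpha\le\sqrt N$. At ratio exactly 3, reporting takes $\Theta(\sqrt N)$ points and estimation takes $\Theta(N^{1/3})$ points already for $\alpha=8$.
- With unbounded aspect ratio, estimation takes $\Theta(N^{1/\lfloor c\rfloor})$ points for every constant $c$, including the integers.
- For constant $c>3$ and $\alpha\le N$, estimation takes $\Theta(\log\alpha)$ points. For much larger $\alpha$ and $c>4$, distance scales can share points. For example, if $4<c<5$ and $\log N\le\log\alpha\le N^{0.49}$, the answer is $\Theta(\sqrt{\log\alpha\cdot\log N})$.

There are two limitations. All bounds count points rather than bits, and our estimation algorithms also keep numerical side information. For estimation at an integer ratio $c\ge4$, our bounds match when $\alpha\le N$ or $\log\alpha\ge N^{1-2/c}$, but not throughout the range in between.

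### Techniques

The main lower bound hides a chain of $m+1$ time intervals behind the oldest point of the window, where $m=\lfloor c\rfloor$. If only neighboring intervals are ever compared, the chain can be stretched without the algorithm noticing.

The obstacle is that a single old point, even an expired one, can be compared with everything and provide a shortcut. This is why the algorithm of [3] works. We remove these shortcuts by placing old points slightly farther away from later ones. The rest is a game on a stack of unfinished chains, one per scale, in which the adversary may lengthen any chain that the algorithm has forgotten. The height of the stack is limited by $\alpha$ and the number of moves by $N$. These limits are the two constraints in $\Phi_m$.

The matching algorithm distributes the scales over trees of dyadic time intervals, much as a priority search tree [9] distributes its keys. All scales assigned to an interval then share the last point of that interval.

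### Related Work

**Diameter.** Feigenbaum, Kannan and Zhang [5] initiated the study of the diameter in sliding windows. Their work implies that a constant-factor approximation needs $\Omega(\log\alpha)$ bits in sufficiently long windows. This does not bound the number of points needed for estimation, since those bits may be side information. For general metrics, Chan and Sadjad [2] obtained ratio $2^{m+1}-2+\varepsilon$ with $O(N^{1/m}\log\alpha)$ points. Guha [7] showed that ratios below 2 need linearly many points even without expirations.

Blank et al. [1] extended the upper bound of [3] to arbitrary expiration times. For insertion-only Euclidean streams, Halldórsson, Matsakis and Veselý [8] proved that coreset-based algorithms need $\Omega(1/\varepsilon)$ points to report a $(\sqrt2+\varepsilon)$-approximate farthest pair. We know of no earlier superconstant lower bound on the number of points needed to estimate the metric diameter of a window within a factor $c\ge3$.

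**k-Center.** Giliberti, Hajiaghayi and Monemizadeh [6] recently improved the ratio $6+\varepsilon$ of [3] to $4+\varepsilon$. They also proved that reporting centers with ratio exactly 4 takes $\Omega(\sqrt{kN})$ points. Their instance consists of phases with slowly decreasing scales. We use this idea too, and Lemma 17(b) is a diameter analogue of their bound. Their argument shows that the points needed for the output have been lost, whereas for estimation we must hide the value itself. For deterministic $(1\pm\varepsilon)$-approximation of $k$-center with outliers in fixed dimension, see the lower bound of de Berg, Biabani and Monemizadeh [4].

Section 2 fixes the model. Sections 3 and 4 give the algorithms for estimation and reporting. Section 5, which can be read independently of them, contains the lower bounds.

## 2 Preliminaries

We identify the points of the stream with their arrival times $1,2,\dots$ and write $d(i,j)$ for their distance. Points may repeat. All nonzero distances lie in $[1,\alpha]$, where $\alpha=\infty$ is allowed. The window at time $t$ consists of the indices in $(t-N,t]$, where $N\ge2$. Its diameter is $D_t$.

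The algorithm knows $N$, $\alpha$ and $c$, and learns about the metric only through the oracle. At time $t$, meaning after step $t$, it stores a set $M_t\subseteq M_{t-1}\cup\{t\}$ of at most $s$ points. In step $t$ it *compares* $t$ with every $i\in M_{t-1}$ and learns $d(i,t)$. As in [3, 6], any other information may be kept for free.

A *$c$-estimator* outputs a number $\hat D$ with $\hat D\le D_t\le c\hat D$. A *$c$-reporter* outputs two stored points of the window at distance at least $D_t/c$. A randomized algorithm must be correct with probability at least $2/3$ for each fixed stream and time. We write $E_c$ and $R_c$ for the least possible $s$ in the two problems. Then $1\le E_c\le R_c\le N$.

Logarithms are to base 2. Hidden constants may depend on $m=\lfloor c\rfloor$.

▶ **Lemma 1.** *For $m\ge3$ and $1\le L\le\infty$,*
$$\Phi_m(N,L)=O\big(\min\{L,\ \ L^{\frac1{m-2}}(\log N)^{1-\frac1{m-2}},\ \ N^{\frac1m}\}\big).$$
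*The first term is tight if $L\le\log N$. The second is tight if $\log N\le L\le N^\beta$ for a fixed $\beta<1-2/m$. The third is tight if $L\ge N^{1-2/m}$. Moreover, $\Phi_3(N,L)=\Theta(\min\{L,N^{1/3}\})$.*

**Proof.** The three upper bounds follow from $w\ge1$, from $h\le\log N$, and from $hw\le h2^{-h/m}N^{1/m}$. For tightness of the first, take $(h,w)=(L,1)$. For the second, with $N$ large, take $h=(1-\frac{\beta m}{m-2})\log N$ and $w=(L/h)^{1/(m-2)}$. For the remaining claims, take $h=1$ and $w=\min\{L^{1/(m-2)},(N/2)^{1/m}\}$. ◀

We use one earlier result.

▶ **Theorem 2** ([3, Theorem 5]). *For $0<\varepsilon\le1$ and $2\le\alpha<\infty$, there is a deterministic $(3+\varepsilon)$-reporter that stores $O(\varepsilon^{-1}\log\alpha)$ points.*

## 3 The Estimation Problem

Let $\Delta_t(i)$ be the largest distance observed up to time $t$ between two indices that are both at least $i$, or $0$ if there is none. It is nondecreasing in $t$ and nonincreasing in $i$. Both algorithms below output $\Delta_t(i)$ for the oldest index $i$ of the window. This value is at most $D_t$.

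### An m-Approximation for Any Aspect Ratio

Fix an integer $b\ge2$. A *$j$-segment* is an interval $((k-1)b^j,kb^j]$. The *checkpoints* at time $t$ are the $b$ most recent multiples of $b^j$, for each $j=0,\dots,m-1$.

▶ **Lemma 3.** *Suppose the checkpoints are always stored.*

*(a) If $i$ lies in a $j$-segment with last index $e$ and $j\le m-1$, then $d(i,e)\le j\Delta_e(i)$.*

*(b) If $0<i'-i<b^m$, then $d(i,i')\le m\Delta_{i'}(i)$.*

**Proof.** A multiple $e$ of $b^j$ is compared with every index in $(e,e+b^{j+1}]$. For (a), let $e_k$ be the end of the $k$-segment containing $i$. Consecutive terms of $i=e_0\le e_1\le\dots\le e_j=e$ are equal or have been compared.

For (b), take the largest $j\le m-1$ with $e_j<i'$. Then $i'-e_j\le b^{j+1}$, so $e_j$ is compared with $i'$. Now apply (a). ◀

Choosing $b=\lceil N^{1/m}\rceil$ gives the following.

▶ **Theorem 4.** *For every integer $m\ge1$ and every $\alpha\le\infty$, there is a deterministic $m$-estimator that stores at most $m\lceil N^{1/m}\rceil$ points.*

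### Sharing Points Between Scales

Let $m\ge4$, $0<\varepsilon<1$, $2\le\alpha<\infty$ and $L=\varepsilon^{-1}\log\alpha$. Fix integers $h,w\ge1$ and a power of two $b\ge2$ with $2^hb^m\ge N$.

Put $\gamma(0)=0$ and $\gamma(\ell)=(1+\varepsilon/m)^{\ell-1}$ for $\ell\ge1$. The *level* $\lambda_t(i)$ is the least integer $\ell\ge0$ with $\gamma(\ell)\ge\Delta_t(i)$. Thus $\lambda_t(i)=O(L)$ and $\gamma(\lambda_t(i))\le(1+\varepsilon/m)\Delta_t(i)$. By definition,
$$e\ge i\ \text{ and }\ e\in M_{t-1}\quad\Longrightarrow\quad d(e,t)\le\gamma(\lambda_t(i)).\tag{1}$$

For $3\le j\le m-1$, let $F_j$ be the forest of dyadic intervals $((k-1)2^u,k2^u]$ with lengths from $b^j$ to $2^hb^j$, ordered by inclusion. Its leaves are the $j$-segments. Write $a(I)$ and $e(I)$ for the first and last index of a node $I$. At time $t$, the node is *live* if $a(I)\le t<e(I)$ and *complete* if $e(I)\le t$. The live nodes of $F_j$ form a chain of at most $h+1$ nodes.

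The *floor* of a live or complete node $I\in F_j$ is
$$f_j^t(I)=\min\{\lambda_t(a(I)),\ f_j^t(\text{parent of }I)\}-w^{j-2},$$
where the second term is $\infty$ for a root. Floors are nondecreasing in $t$. A node $J\in F_j$ with a complete parent $P$ is *$\ell$-needed* at time $t$ if
$$\max\{\ell,\lambda_t(e(J))\}<f_j^{e(P)}(P).$$

For an integer $\ell\ge0$, let $I_\ell^t$ be the largest live node of $F_3$ with floor at most $\ell$, if there is one. Call $\ell$ *critical* if $I_\ell^t$ exists and $\ell<\lambda_t(a(I_\ell^t))$. We maintain the following variant of the certificates of [3].

▶ **Invariant 1.** Whenever $I=I_\ell^t$ exists, there is a stored *pivot* $p\le t$ for $\ell$ such that:

a) $d(p,i)\le\gamma(\ell)$ for all $p\le i\le t$.

b) If $p>a(I)$, then $p-1$ is stored, and $d(i,p-1)\le2\gamma(\ell)$ for all $a(I)\le i<p$ with $\lambda_t(i)\le\ell$.

---

**Algorithm 1** Sliding Window $(m+\varepsilon)$-Estimator, Step $t$

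Compare $t$ with the stored points, and update the levels and floors.

For each $\ell$ such that $I_\ell^t$ exists, set the pivot as follows. If $\ell$ is not critical, the pivot is $a(I^t_\ell)$. Otherwise, keep the previous pivot $p$ if $d(p,t)\le\gamma(\ell)$, and make $t$ the pivot if not.

Store exactly the following points.

1. The checkpoints with base $b$.
2. The point $a(I)$ for each live $I\in F_3$. For each critical $\ell$, its pivot $p$, and also $p-1$ if $p>a(I_\ell^t)$.
3. For each $j$, the ends of the $b$ most recently completed roots of $F_j$, and the ends of the complete children of live nodes of $F_j$.
4. For $3\le j\le m-2$ and each live $I\in F_{j+1}$, the ends of the $f^t_{j+1}(I)$-needed nodes $J\in F_j$ with $J\subseteq I$.
5. The ends of the $0$-needed nodes of $F_{m-1}$.

---

▶ **Lemma 5.** *Algorithm 1 never asks for a discarded point, and it maintains Invariant 1.*

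**Proof.** Let $I=I_\ell^t$. The point $a(I)$ has been compared with all later points. So if $\ell$ is not critical, $a(I)$ is a valid pivot.

If $\ell$ is critical, then $a(I)<t$. Hence $I$ was live at time $t-1$ with floor at most $\ell$. Thus $I_\ell^{t-1}\supseteq I$, and a previous pivot $p$ exists. If $d(p,t)\le\gamma(\ell)$, it remains valid, because levels only grow. Otherwise $\lambda_t(p)>\ell$. Every $i<t$ with $\lambda_t(i)\le\ell$ then satisfies $i>p$, and so
$$d(i,t-1)\le d(i,p)+d(p,t-1)\le2\gamma(\ell).$$
The point $t-1$ is available as a checkpoint, so $t$ is a valid pivot.

A point other than $t$ that is required by rule 1 or 3 was also required at time $t-1$. Finally, suppose rule 4 or 5 requires $e(J)<t$, and let $P$ be the parent of $J$. If $e(P)=t$, then rule 3 required $e(J)$ at time $t-1$. If $e(P)<t$, then the same rule 4 or 5 required it at time $t-1$, because levels and floors only grow. ◀

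▶ **Lemma 6.** *Algorithm 1 stores $O(b+hw+L/w^{m-3})$ points.*

**Proof.** Rules 1 and 3 contribute $O(b+h)$ points. Let $\ell$ be critical and $I=I_\ell^t$. Then $\ell$ is smaller than both $\lambda_t(a(I))$ and the floor of the parent of $I$. Hence $f_3^t(I)\le\ell<f_3^t(I)+w$, and rule 2 contributes $O(hw)$ points.

Call a complete node $P\in F_j$ *full* if $\lambda_t(e(P))<f_j^t(P)$. The parent $P$ of an $\ell$-needed node is full and has $f_j^t(P)>\ell$.

The floors of two distinct full nodes $P,P'$ of $F_j$ differ by at least $w^{j-2}$. For nested nodes, this follows from the definition of floors. If $P$ ends before $P'$ starts, then
$$f_j^t(P')+w^{j-2}\le\lambda_t(a(P'))\le\lambda_t(e(P))<f_j^t(P).$$
Floors of full nodes lie between $0$ and $O(L)$. So rule 5 contributes $O(1+L/w^{m-3})$ points.

Now let $P\in F_j$ be the parent of a node selected by rule 4. The live node named in that rule contains $P$, because dyadic intervals are nested or disjoint and $P$ is complete. Let $I$ be the largest live node of $F_{j+1}$ with $I\supseteq P$ and $f_{j+1}^t(I)<f_j^t(P)$. By maximality, $f_j^t(P)$ is at most the floor of the parent of $I$. It is also at most $\lambda_t(a(P))\le\lambda_t(a(I))$. Therefore
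$$f_{j+1}^t(I)<f_j^t(P)\le f_{j+1}^t(I)+w^{j-1}.$$
For a given $I$, at most $w$ full nodes satisfy this. So rule 4 contributes $O(hw)$ points. ◀

▶ **Lemma 7.** *The following hold for $3\le j\le m-1$.*

*(a) If $i\in I\in F_j$ and $e=e(I)$, then $d(i,e)\le j\,\gamma(\max\{\lambda_e(i),f_j^e(I)\})$.*

*(b) Let $J_0\in F_j$ be complete at time $t$, let $i\in J_0$, and let $\ell$ be an integer. Then some $J\in F_j$ with $i\in J\subseteq J_0$, which is equal to $J_0$ or $\ell$-needed, satisfies $d(i,e(J))\le j\,\gamma(\max\{\ell,\lambda_t(i)\})$.*

**Proof.** We first show that (a) implies (b) for the same $j$. Start at $J_0$ and move to the child containing $i$ as long as that child is $\ell$-needed. Let $J$ be the last node reached. If $J$ is a leaf, apply Lemma 3(a). Otherwise its child $J'\ni i$ is not $\ell$-needed, so
$$f_j^{e(J)}(J)\le\max\{\ell,\lambda_t(e(J'))\}\le\max\{\ell,\lambda_t(i)\}.$$
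Then (a) gives the claim.

We prove (a) by induction on $j$. Assume $i<e$ and put $t=e-1$, so that $I$ is live at time $t$.

For $j=3$, let $\ell=\max\{\lambda_e(i),f_3^e(I)\}$. Then $I_\ell^t\supseteq I$. Let $p$ be the pivot for $\ell$ at time $t$. By Invariant 1, the point $i$ is within $2\gamma(\ell)$ of $p-1$ if $i<p$, and within $2\gamma(\ell)$ of $t$ if $i\ge p$. In either case that point is stored and not older than $i$. By (1), $d(i,e)\le3\gamma(\ell)$.

For the step from $j$ to $j+1$, let $I\in F_{j+1}$. If the $j$-segment containing $i$ ends at $e$, apply Lemma 3(a). Otherwise let $J_0\subseteq I$ be the largest node of $F_j$ that contains $i$ and is complete at time $t$. Since $|I|\le b\cdot2^hb^j$, rule 3 stores $e(J_0)$. Apply (b) with $\ell=f_{j+1}^t(I)$. The resulting point $e(J)\ge i$ is stored by rule 3 or 4. By (1),
$$d(i,e)\le j\,\gamma(\max\{\ell,\lambda_t(i)\})+\gamma(\lambda_e(i))\le(j+1)\,\gamma(\max\{\lambda_e(i),f^e_{j+1}(I)\}).$$
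This completes the induction. ◀

▶ **Lemma 8.** *Algorithm 1 is an $(m+\varepsilon)$-estimator.*

**Proof.** Let $i<i'$ lie in the window. It suffices to show that $d(i,i')\le m\gamma(\lambda_{i'}(i))$. If they lie in the same $(m-1)$-segment, use Lemma 3(b).

Otherwise let $J_0$ be the largest node of $F_{m-1}$ that contains $i$ and is complete at time $i'-1$. Since $i'-i<b\cdot2^hb^{m-1}$, rule 3 stores its end at that time. Lemma 7(b) with $\ell=0$, together with rule 5, gives a stored point $e(J)\ge i$ within $(m-1)\gamma(\lambda_{i'}(i))$ of $i$. Now apply (1). ◀

▶ **Theorem 9.** *For every integer $m\ge3$, $0\le\varepsilon<1$ and $2\le\alpha\le\infty$, there is a deterministic $(m+\varepsilon)$-estimator that stores $O(\Phi_m(N,\varepsilon^{-1}\log\alpha))$ points.*

**Proof.** Let $L=\varepsilon^{-1}\log\alpha$ and $\Phi=\Phi_m(N,L)$. For $m=3$, combine Lemma 1 with Theorems 2 and 4.

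For $m\ge4$, let $b$ be the power of two with $2\Phi<b\le4\Phi$. If $L\le b$, use Theorem 2. If $N\le b^m$, use Theorem 4. Otherwise put $h=\lceil\log(N/b^m)\rceil\ge1$, so that
$$2^h(b/2)^m\le N\le2^hb^m.$$

No pair with product $b/2$ is feasible in the definition of $\Phi$. The pair $(b/2,1)$ satisfies the constraint involving $L$, so $2^{b/2}>N\ge2^h$. Hence $w=b/(2h)>1$. The pair $(h,w)$ satisfies the constraint involving $N$, so $hw^{m-2}>L$. In particular, $L$ is finite and $L/w^{m-3}<b/2$. Run Algorithm 1 with parameters $b$, $h$ and $\lceil w\rceil$. By Lemma 6, it stores $O(b)$ points. ◀

## 4 The Reporting Problem

An estimator that outputs an observed distance can be turned into a reporter by keeping one witness pair per scale.

▶ **Theorem 10.** *For $0<\varepsilon\le1$ and $2\le\alpha<\infty$, there is a deterministic $(2+\varepsilon)$-reporter that stores $O(\sqrt N+\varepsilon^{-1}\log\alpha)$ points.*

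**Proof.** Run the algorithm of Theorem 4 with $m=2$. Divide $[1,\alpha]$ into $O(\varepsilon^{-1}\log\alpha)$ ranges whose endpoints have ratio at most $1+\varepsilon/2$. For each range, consider the pairs compared by that algorithm whose distance lies in the range, and store one whose older point is most recent. Report the farthest stored pair in the window.

If $D_t>0$, some compared pair in the window has distance at least $D_t/2$. The stored pair for its range also lies in the window, and has distance at least $D_t/(2+\varepsilon)$. ◀

Theorems 2 and 10, together with the option of storing the whole window, give all the upper bounds for reporting in the table.

## 5 Lower Bounds

Fix a randomized algorithm that stores at most $s$ points. Once the distances among the first $t$ points are fixed, define the *mass* of a set $Y\subseteq\{1,\dots,t\}$ at time $t$ as $\mathbb E\,|Y\cap M_t|$. Mass has three properties.

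- It bounds the probability that some point of $Y$ is stored.
- It does not increase with time.
- Among any $S$ disjoint sets, one has mass at most $s/S$.

Our adversary looks only at masses. The streams it builds therefore do not depend on the algorithm's random choices.

We build metrics in two ways. First, positive *gaps* $g_t$ between the indices $t$ and $t+1$ define the ultrametric $u(i,j)=\max_{i\le t<j}g_t$ for $i<j$. Second, for any metric $d$ and real function $\varphi$,
$$(d\vee\varphi)(i,j)=\max\{d(i,j),\,|\varphi(i)-\varphi(j)|\}$$
is again a metric.

▶ **Lemma 11.** *Let $d_0,d_1$ be metrics on $\{1,\dots,z\}$ with nonzero distances in $[1,\alpha]$, and let $x<z\le N$. Suppose that $[x,z]$ has $d_0$-diameter at most $\gamma$, and that $d_1(x,z)>c\gamma$. Suppose also that, on input $d_0$, the algorithm compares a pair on which the two metrics differ with probability at most $1/4$. Then it is not a $c$-estimator.*

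**Proof.** In both streams, repeat the point $z$ until $x$ is the oldest index of the window. The repetitions reveal no new distances. Run the algorithm on both streams with the same random choices. The final outputs agree with probability at least $3/4$. For a $c$-estimator, both are correct with probability at least $1/3$. So some number $\hat D$ satisfies both $\hat D\le\gamma$ and $c\hat D>c\gamma$, which is impossible. ◀

### Ratios Below 3

As in [3], the basic unit is a sequence of buckets in which the algorithm must forget both a point and a whole bucket. A *block* consists of $S$ consecutive *buckets* of $S$ points each. When a block $B$ ends, we choose a bucket of mass at most $s/S$. In it we *mark* a point $x_B$ whose mass at the end of that bucket was at most $s/S$.

▶ **Theorem 12.** *Let $\alpha\ge3$. Then $E_c=\Omega(N)$ for $c<2$, and $E_c=\Omega(\sqrt N)$ for $c<3$.*

**Proof.** For $c<2$, suppose $s\le(N-1)/4$. Let $d_0$ consist of $z=N$ points at mutual distance 1. Some $x<z$ has mass at most $1/4$ at time $N-1$. Obtain $d_1$ by raising the distance between $x$ and $z$ to 2, and apply Lemma 11.

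For $c<3$, let $S=\lfloor\sqrt{N-1}\rfloor$ and suppose $s\le S/8$. Present one block with all distances equal to 1, and let $x$ be its marked point. Let $A$ be the points before $x$, let $X_1$ be the points after $x$ in its bucket, and let $X_2$ be the later buckets. Append a point $z$ at distance 2 from $A$ and at distance 1 from all other points. This defines $d_0$.

Put $d_1=d_0\vee\varphi$, where $\varphi$ is $0$ at $x$, $1$ on $A\cup X_1$, $2$ on $X_2$, and $3$ at $z$. The metrics differ only on $\{x\}\times(X_2\cup\{z\})$ and on $X_1\times\{z\}$. By the choice of $x$, such a pair is compared with probability at most $1/8+1/8$. Apply Lemma 11 with $\gamma=1$. ◀

### A Stack Game

The game is played on an initially empty stack of *items*. Each item has a *rank* and is either *open* or *closed*. The adversary has two kinds of moves.

- **Push.** Place an open item of rank 0 on top.
- **Promote.** Choose a closed item and remove everything above it. Its rank increases by one, and it becomes open.

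After each move, the opponent replies by closing any set of items. The adversary may also remove items from the top at no cost, provided that the bottom item remains.

Fix $r\ge0$. An *$(S,H,T)$-strategy for rank $r$* uses stack height at most $H$ and at most $T$ moves. Against every opponent it reaches, after a reply, a position that contains either a closed item of rank $r$ or at least $S$ open items.

▶ **Lemma 13.** *An $(S_1,H_1,T_1)$-strategy and an $(S_2,H_2,T_2)$-strategy for rank $r$ yield an $(S_1+S_2,\,H_1+H_2,\,T_1(T_2+1))$-strategy for rank $r$.*

**Proof.** After each move of the first strategy, run the whole second strategy on top of the stack. If it finds a closed item of rank $r$, we are done. Otherwise it ends with at least $S_2$ of its own items open. If at that moment at least $S_1$ items of the first strategy are open, we are also done.

If not, remove the items of the second strategy, and present all closings since the last move of the first strategy as the reply to that move. The first strategy then never sees $S_1$ open items, so it finds a closed item of rank $r$. ◀

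▶ **Lemma 14.** *For each $r\ge0$ there is a constant $C$ such that, for all integers $h,w\ge1$, there is an $(hw,\ Chw^{r+1},\ C^hw^{r+1})$-strategy for rank $r$.*

**Proof.** First let $h\le w$. We may assume that fewer than $hw$ items are open after every reply.

We define procedures $\mathrm{Batch}_j$ that leave the existing items in place and add new ones, at least $h$ of which have rank $j$. Let $H_j$ bound the additional height used by $\mathrm{Batch}_j$, and let $T_j$ bound its number of moves. $\mathrm{Batch}_0$ pushes $h$ items, so $H_0=T_0=h$.

A *row* is the result of $q=\lceil w/h\rceil\le2w/h$ consecutive runs of $\mathrm{Batch}_j$. It contains at least $w$ items of rank $j$. $\mathrm{Batch}_{j+1}$ keeps its part of the stack divided into rows and *stubs*, where each stub ends in an item of rank $j+1$. It repeats the following step until there are $h$ stubs.

- If there are fewer than $h$ rows, add a row on top.
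- If there are $h$ rows, they contain at least $hw$ items of rank $j$, and one of these is closed. Promote it. What remains of its row becomes a stub, and all rows and stubs above it disappear.

Read this part of the stack from the bottom as a word, with $0$ for a row and $1$ for a stub. The word has length at most $2h$. Each step either appends a $0$, or changes a $0$ to a $1$ and deletes what follows. In both cases the word increases lexicographically. So there are at most $2^{2h+1}$ steps, and we may take
$$H_{j+1}=2hq\,H_j\le4w\,H_j,\qquad T_{j+1}=2^{2h+1}q\,T_j\le4^{h+1}w\,T_j.$$

Finally, run $\mathrm{Batch}_r$ a total of $w$ times. This gives at least $hw$ items of rank $r$, one of which is closed. The height is at most $hw(4w)^r$ and the number of moves is at most $hw(4^{h+1}w)^r$, as required.

Now let $h>w$. The case $h=w$ gives a $(w^2,\,4^rw^{r+2},\,T)$-strategy with $T+1\le C_1^w$, where $C_1$ depends only on $r$. Combine $k=\lceil h/w\rceil\le2h/w$ copies of it using Lemma 13. The resulting strategy has first parameter $kw^2\ge hw$ and height at most $2\cdot4^rhw^{r+1}$. It makes at most $(T+1)^k\le C_1^{2h}$ moves. ◀

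### From the Game to a Stream

▶ **Lemma 15.** *Let $m\ge3$ be an integer, $0\le\varepsilon<\delta\le1$ and $\rho=m-2+\delta$. Suppose there is an $(S,H,T)$-strategy for rank $m-3$ with $TS^2<N$ and $(m+1)\rho^{H-1}\le\alpha$. Then $E_{m+\varepsilon}>S/(4m)$.*

**Proof.** Put $\eta=1/(4m)$ and suppose $s\le\eta S$. We play the strategy while building a stream. Position $p$ of the stack, counted from the bottom, has scale $\sigma_p=\rho^{H-p}$. The items on the stack correspond to disjoint intervals of indices.

*The moves.* A push at position $p$ appends a block $B$ of $S^2$ points, which is the interval of the new item. The gaps inside $B$ equal $\gamma_B=\sigma_p$. Unless $B$ is the first block, the gap just before it is $\sigma_{p-1}=\rho\gamma_B$. When $B$ ends, we mark $x_B$ as described above.

A promotion extends the interval of the promoted item to the current last index. Promotions and removals append no points.

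*The metric.* For each block $B$, define
$$\psi_B(i)=\begin{cases}0&\text{if } i<x_B,\\ \delta\gamma_B&\text{if } i\in B\text{ and } i\ge x_B,\\ (1+\delta)\gamma_B&\text{if } i\text{ comes after }B.\end{cases}$$
Let $d$ be obtained from the gap ultrametric $u$ by applying $\vee\,\psi_B$ for every block $B$.

The point $x_B$ is chosen only when $B$ ends, so we must check that it does not affect earlier distances. Let $i<j\le\max B$ with $\psi_B(i)\ne\psi_B(j)$. Then $j\in B$, and the difference is $\delta\gamma_B\le g_{j-1}\le u(i,j)$. Hence no distance changes after both of its points have arrived, and all masses are well defined.

*The opponent.* After each move, the opponent closes every item whose interval has mass at most $\eta$. A closed item keeps mass at most $\eta$ until it is promoted. Fewer than $S$ items are open after each reply, since the total mass is at most $\eta S$. The strategy therefore reaches a closed item of rank $m-3$, at some time $t\le TS^2$.

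Let $B$ be the block with which this item was pushed, and put $x=x_B$ and $\gamma=\gamma_B$. Append a point $z=t+1$ with gap $g_t=\gamma$, extending $d$ by the same formula. Partition the indices, in order of arrival, into the following sets, some of which may be empty.

| Set | Indices | $\varphi/\gamma$ |
|---|---|---|
| $O$ | before $B$ | $\rho$ |
| $A$ | in $B$, before $x$ | $1$ |
| $X_0$ | $x$ | $0$ |
| $X_1$ | after $x$ in its bucket | $1$ |
| $X_2$ | the later buckets of $B$ | $2$ |
| $X_a$, $3\le a\le m-1$ | added to the item by its $(a-2)$nd promotion | $a-1+\delta$ |
| $X_m$ | after the item, up to $t$ | $m-1+\delta$ |
| $X_{m+1}$ | $z$ | $m+\delta$ |

The last column defines a function $\varphi$. Let $\chi$ be $0$ on $O$, $\rho\gamma$ on the other indices up to $t$, and $(\rho+1)\gamma$ at $z$. We apply Lemma 11 to
$$d_0=d\vee\chi,\qquad d_1=d_0\vee\varphi.$$
All nonzero distances lie between $1$ and $(m+1)\sigma_1\le\alpha$. If $O$ is nonempty, the gap before $B$ is $\rho\gamma$. So $d_0$ agrees with $d$ on the first $t$ points, and the masses used in the game are those of the run on $d_0$.

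*The diameters.* The item has stayed on the stack since $B$ was pushed. So all gaps after $x$ are at most $\gamma$, and every later block $B'$ has $\gamma_{B'}\le\gamma/\rho$. Since $1+\delta\le\rho$, each such $\psi_{B'}$ varies by at most $\gamma$. On $[x,z]$, the functions $\psi_B$ and $\chi$ vary by $\gamma$, and the functions of earlier blocks are constant. Hence $[x,z]$ has $d_0$-diameter at most $\gamma$. On the other hand, $d_1(x,z)\ge(m+\delta)\gamma>(m+\varepsilon)\gamma$.

*Where the metrics agree.* They agree on pairs within one set. They also agree on the following pairs.

- **Pairs in $X_a\times X_{a+1}$.** Here $\varphi$ differs by at most $\gamma$, and the gap after the last index of $X_a$ equals $\gamma$. This is clear for a gap inside $B$ and for the gap before $z$. Any other such gap follows the push or a promotion of our item. The item is then on top, so the next push is directly above it and sets the gap to $\gamma$.
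- **Pairs in $A\times(X_0\cup X_1\cup X_2)$.** Here $\varphi$ differs by at most $\gamma$, and both points lie in $B$.
- **Pairs in $A\times X_3$.** Here both $\varphi$ and $\psi_B$ differ by $(1+\delta)\gamma$.
- **Pairs with exactly one index in $O$.** On indices up to $t$ we have $0\le\varphi\le(m-1+\delta)\gamma\le2\rho\gamma$. So $\varphi$ differs by at most $\rho\gamma$, which is the difference in $\chi$. If the other index is $z$, then $\varphi$ differs by $2\gamma$, while $\chi$ differs by $(\rho+1)\gamma\ge2\gamma$.

Thus the metrics can differ only on $X_a\times X_{a'}$ with $a'\ge a+2$, and on $A\times X_{a'}$ with $a'\ge4$.

*Such pairs are rarely compared.* Comparing one of them requires one of the following $m$ events.

- The point $x$ is stored at the end of its bucket.
- A point of that bucket is stored at the end of $B$.
- At one of the $m-3$ promotions of the item, a point of its old interval is stored.
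- At time $t$, a point of the item is stored.

The first two events have probability at most $s/S\le\eta$ each, by the choice of $x$. Each of the others has probability at most $\eta$, because the item was closed at that moment. The total is at most $m\eta=1/4$. By Lemma 11, the algorithm is not an $(m+\varepsilon)$-estimator. ◀

▶ **Theorem 16.** *Let $m\ge3$ be an integer, $0\le\varepsilon<1$ and $2m+2\le\alpha\le\infty$. In the distance oracle model, every randomized $(m+\varepsilon)$-estimator stores $\Omega(\Phi_m(N,L))$ points, where $L=\varepsilon^{-1}\log\alpha$ if $m=3$, and $L=\log\alpha$ if $m\ge4$.*

**Proof.** There is a constant $\kappa>0$, depending only on $m$, such that every integer $1\le H\le\kappa L$ satisfies $(m+1)\rho^{H-1}\le\alpha$ for a suitable $\delta\in(\varepsilon,1]$. To see this, note that $\log(\alpha/(m+1))=\Omega(\log\alpha)$. For $m\ge4$, take $\delta=1$. For $m=3$, take $\delta=\min\{1,2\varepsilon\}$ if $\varepsilon>0$, and take $\delta$ small enough in terms of $H$ if $\varepsilon=0$.

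Lemmas 14 and 15 therefore give a constant $C\ge2$ with the following property. If integers $h',w'\ge1$ satisfy
$$Ch'(w')^{m-2}\le L\qquad\text{and}\qquad C^{h'}(w')^m\le N,\tag{2}$$
then $E_{m+\varepsilon}>h'w'/(4m)$.

Let $(h,w)$ attain $\Phi_m(N,L)$ and put $K=2C$. If $h,w\le K$, the theorem follows from $E_{m+\varepsilon}\ge1$. Otherwise set $h'=\lceil h/K\rceil\le h$ and $w'=\lceil w/K\rceil\le w$.

If $h>K$, then $h'\le h/C$, and so $C^{h'}\le2^h$. If $h\le K$, then $h'=1$ and $w'\le w/C$. In both cases (2) holds, and $h'w'\ge hw/K^2$. ◀

Theorems 4, 9, 12 and 16, together with Lemma 1, establish the estimation column of the table. For $\alpha=\infty$ they give $E_c=\Theta(N^{1/\lfloor c\rfloor})$ for every constant $c\ge1$.

### Reporting a Pair

A reporter fails as soon as it loses the points it has to output, so simpler instances suffice. Part (a) below uses a geometric sequence, as in [5]. Part (b) follows the idea of [6].

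▶ **Lemma 17.** *Let $\rho>1$ and let $n\ge1$ be an integer with $3\rho^n\le\alpha$. Then $R_c>n/4$ in each of the following cases.*

*(a) $c<1+\rho$ and $n+2\le N$.*

*(b) $c<1+2\rho$ and $n^2+2\le N$.*

**Proof.** Suppose $s\le n/4$. Present groups $G_1,\dots,G_n$, followed by one more point $t$. Each group has one point in case (a) and $n$ points in case (b). The gap after each index of $G_k$ is $\rho^{n+1-k}$.

Under the ultrametric $u$, some $G_k$ has mass at most $1/4$ at time $t$. In case (a), let $x$ be its only point. In case (b), let $x\in G_k$ have mass at most $1/4$ at the end of $G_k$. Put $\gamma=\rho^{n-k}$ and append a point $z$ with gap $\gamma$. Define $\varphi$ as follows.

- In case (a), $\varphi$ is $0$ up to and including $x$, then $\rho\gamma$ up to $t$, and $(1+\rho)\gamma$ at $z$.
- In case (b), $\varphi$ is $0$ at $x$, $\rho\gamma$ on the other indices up to the end of $G_k$, then $2\rho\gamma$ up to $t$, and $(1+2\rho)\gamma$ at $z$.

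The input is $u\vee\varphi$, with $z$ repeated until $x$ is the oldest index of the window. Its nonzero distances lie in $[1,3\rho^n]$. On the first $t$ points it agrees with $u$, except in case (b) on the pairs formed by $x$ and an index after $G_k$. So with probability at least $1/2$, no point of $G_k$ is stored at time $t$.

In that event the algorithm can only report indices after $G_k$, and these are pairwise within $\gamma$. But the distance from $x$ to $z$ exceeds $c\gamma$. ◀

▶ **Theorem 18.** *Let $0\le\varepsilon<1$, and for each ratio $c$ below let $\alpha\ge2\lfloor c\rfloor+2$. In the distance oracle model,*
$$R_{2+\varepsilon}=\Theta\big(\min\{N,\ \sqrt N+\varepsilon^{-1}\log\alpha\}\big),$$
$$R_{3+\varepsilon}=\Theta\big(\min\{N,\ \sqrt N+\log\alpha,\ \varepsilon^{-1}\log\alpha\}\big),$$
*and $R_c=\Theta(\min\{N,\log\alpha\})$ for every fixed $c\ge4$.*

**Proof.** The upper bounds are in Section 4. For the lower bounds, apply Lemma 17 with the largest admissible $n$, and use $R_c\ge1$ if there is none.

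Take $\rho=1+2\varepsilon$, or $\rho$ sufficiently close to 1 if $\varepsilon=0$. Part (a) gives $R_{2+\varepsilon}=\Omega(\min\{N,\varepsilon^{-1}\log\alpha\})$. Theorem 12 supplies the term $\sqrt N$. Part (b) gives $R_{3+\varepsilon}=\Omega(\min\{\sqrt N,\varepsilon^{-1}\log\alpha\})$, which is the claimed bound when $\log\alpha\le\sqrt N$.

Finally, part (a) with $\rho=c$ gives $R_c=\Omega(\min\{N,\log\alpha\})$ for every $c\ge3$. This covers the remaining cases. ◀
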